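# Optimal Deterministic Incremental Methods for Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic incremental methods for minimizing an average of $m$ Lipschitz *weakly convex* functions. Li, Zhu, So, and Lee proved that the cyclic subgradient, proximal point, and prox-linear methods have rate $\mathcal O(N^{-1/4})$ after $N$ cycles. We show that a linear correction of the point at which each step is taken improves the rate to $\mathcal O(N^{-1/3}+(mN)^{-1/4})$ for the subgradient method, and to $\mathcal O(N^{-1/3})$ for the other two. The resulting complexities, $\mathcal O(m\varepsilon^{-3}+\varepsilon^{-4})$ and $\mathcal O(m\varepsilon^{-3})$ component steps, are *optimal* among all deterministic algorithms. Under *sharpness* with condition number $\kappa$, we reduce the known $\mathcal O(m\kappa^2\log\frac1\varepsilon)$ steps to $\mathcal O((m\kappa+\kappa^2)\log\frac1\varepsilon)$ and $\mathcal O(m\kappa\log\frac1\varepsilon)$, again with matching lower bounds. The correction stores one vector per component. A second cyclic subgradient method retains a polynomial speedup with logarithmically many stored vectors.

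## 1. Introduction

The subject of this paper is the finite-sum problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

in which every $f_i$ is $\tau$-*weakly convex* for some $\tau>0$, meaning that $f_i+\frac\tau2\|\cdot\|^2$ is convex. The set $\mathcal X$ of minimizers is assumed nonempty, and $f^\star$ is the optimal value. The components may be both nonsmooth and nonconvex. Typical examples are the losses $|y_i-\langle A_i,UU^T\rangle|$ of robust matrix sensing and $|\langle a_i,x\rangle^2-b_i|$ of robust phase retrieval; see [11].

### 1.1. The Algorithms

An incremental method moves from a point $v$ to a point $T_i^\mu(v)$ using one component $f_i$ and a stepsize $\mu$. We treat the three steps studied in [11].

**Subgradient step:** $T_i^\mu(v)=v-\mu g$ for any $g\in\partial f_i(v)$.

**Proximal point step:** $T_i^\mu(v)=\operatorname{argmin}_x f_i(x)+\frac1{2\mu}\|x-v\|^2$, where $\mu<1/\tau$.

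**Prox-linear step:** For $f_i=h_i\circ c_i$ with $h_i$ convex and $c_i$ smooth,

$$T_i^\mu(v)=\operatorname*{argmin}_x f_i(x;v)+\tfrac1{2\mu}\|x-v\|^2,\qquad f_i(x;v)=h_i\big(c_i(v)+\nabla c_i(v)^T(x-v)\big).$$

Cycle $k$ starts from $x_{k,0}=x_k$, visits $i=1,\dots,m$, and ends at $x_{k+1}=x_{k,m}$. The *plain* methods set $x_{k,i}=T_i^\mu(x_{k,i-1})$.

Our *corrected* methods have a damping parameter $\theta\in[0,1)$. They start from $z_0=x_0$ and $s_{0,i}=0$, and set

$$v_{k,i}=\frac{m\,x_{k,i-1}+z_k-(1-\theta)s_{k,i}}{m+1},\qquad x_{k,i}=T_i^\mu(v_{k,i}).\tag{2}$$

At the end of the cycle, writing $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$, they update

$$z_{k+1}=\operatorname{avg}_i x_{k,i},\qquad s_{k+1,i}=(1-\theta)s_{k,i}+x_{k,i}-z_{k+1}.\tag{3}$$

The vector $s_{k,i}$ records how far from the cycle mean $f_i$ has been visited in the past, and (2) pushes the next visit the opposite way. A cycle still takes exactly one step per component.

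### 1.2. Prior Arts

For convex problems, incremental subgradient and proximal methods were analyzed in [13] and [1]. Random shuffling improves the nonsmooth convex rates [12]. Woodworth and Srebro [16] proved that deterministic algorithms need $\Omega(m/\varepsilon)$ component calls in that setting.

For weakly convex problems, Davis and Drusvyatskiy [4] showed that independent sampling finds an $\varepsilon$-nearly stationary point, in expectation, in $\mathcal O(\varepsilon^{-4})$ steps. Li, Zhu, So, and Lee [11] gave the deterministic bound $\mathcal O(m\varepsilon^{-4})$ for the plain methods, together with local linear convergence under sharpness. Li and Pan [10] recently proved that $\Omega(\varepsilon^{-4})$ subgradient calls are needed even when $m=1$. Smoothing combined with accelerated inner solvers attains the exponent $3$ [6, 7], but requires composite structure or proximal access.

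We know of no deterministic subgradient method for (1) that improves on $m\varepsilon^{-4}$, and of no matching lower bound for proximal access to its components. This leads to the following question:

> *How many component steps does a deterministic method need for (1), and can a method that follows the cyclic order attain this number?*

We answer it with the following step counts, where $\kappa$ is the ratio of the Lipschitz constant to the sharpness constant.

| Setting | Step | Plain methods [11] | This paper (upper and lower bound) |
|---|---|---|---|
| Weakly convex | subgradient | $m\varepsilon^{-4}$ | $m\varepsilon^{-3}+\varepsilon^{-4}$ |
| Weakly convex | proximal, prox-linear | $m\varepsilon^{-4}$ | $m\varepsilon^{-3}$ |
| Also sharp | subgradient | $m\kappa^2\log\frac1\varepsilon$ | $(m\kappa+\kappa^2)\log\frac1\varepsilon$ |
| Also sharp | proximal, prox-linear | $m\kappa^2\log\frac1\varepsilon$ | $m\kappa\log\frac1\varepsilon$ |

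Thus a cyclic subgradient method matches the stochastic complexity when $m=\mathcal O(1/\varepsilon)$, and no deterministic method does so for larger $m$. We do not claim as new the attainability of the exponent $3$ with proximal access, or the lower-bound terms that do not involve $m$.

Several ideas come from earlier work:

- The update (3) is modeled on consensus ADMM [2], with a damped multiplier as in [8].
- The stationarity measure is that of [4, 7], and regularized restarts under sharpness appear in [5].
- Section 2.4 uses Nesterov's acceleration [14], the multiplier technique of [9, 17], and rational approximation of fractional powers in the spirit of [15].
- Section 3 uses resisting rotations [3] and the assignment of links to unqueried components from [16]. Like [10], it combines a convex penalty with a smooth separable reward.

## 2. Main Convergence Results

### 2.1. Preliminaries

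**Subdifferential** We write $\partial$ for the Fréchet subdifferential. A $\tau$-weakly convex function $\sigma$ satisfies, for $g\in\partial\sigma(x)$ and $t\in[0,1]$,

$$\sigma(u)\ge\sigma(x)+\langle g,u-x\rangle-\tfrac\tau2\|u-x\|^2,\tag{4}$$

$$\sigma((1-t)x+tu)\le(1-t)\sigma(x)+t\sigma(u)+\tfrac{\tau t}2\|u-x\|^2.\tag{5}$$

**Sharpness Property** The function $f$ is $\alpha$-sharp if $f(x)-f^\star\ge\alpha\operatorname{dist}(x,\mathcal X)$ for all $x$.

**Moreau Envelope** Let $f_\lambda(x)=\min_y f(y)+\frac1{2\lambda}\|y-x\|^2$. Let $\bar x$ be the minimizer for $\lambda=1/(2\tau)$, and put $r(x)=x-\bar x$. As recalled in [4],

$$\mathcal G(x):=\nabla f_{1/(2\tau)}(x)=2\tau r(x)\in\partial f(\bar x).$$

By (4), $2\langle r(x)-r(y),\bar x-\bar y\rangle\ge-\|\bar x-\bar y\|^2$. Expanding $\|x-y\|^2$ then shows that $r$ is $1$-Lipschitz.

Strong convexity of the proximal problem gives $f(\bar x)\le f(x)-\frac{3\tau}2\|r(x)\|^2$. Hence, by (5),

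$$f(x-t\,r(x))\le f(x)-t\tau\|r(x)\|^2,\qquad t\in[0,1].\tag{6}$$

### 2.2. Global Convergence

**Assumptions and Stationarity Measure** The following is assumed throughout.

**Assumption 1** *Each $f_i$ is $\tau$-weakly convex and $L$-Lipschitz. When prox-linear steps are used, each model $f_i(\cdot;v)$ is $L$-Lipschitz and satisfies $|f_i(x;v)-f_i(x)|\le\frac\tau2\|x-v\|^2$.*

The last inequality is the usual one for composite functions, and holds when $\tau\ge\operatorname{Lip}(h_i)\operatorname{Lip}(\nabla c_i)$.

We call $x$ *$\varepsilon$-nearly stationary* if $\|\mathcal G(x)\|\le\varepsilon$. The measure $\|\nabla f_{1/\hat\tau}(x)\|$ with $\hat\tau>2\tau$ used in [11] is at most $\frac{\hat\tau}{2\tau}\|\mathcal G(x)\|$. Indeed, $\nabla f_{1/\hat\tau}$ is $\hat\tau$-Lipschitz by the argument above, and it equals $\mathcal G(x)$ at $\bar x+\mathcal G(x)/\hat\tau$.

Let $\Delta\ge f(x_0)-f^\star$. Set $\chi=1$ for subgradient steps and $\chi=0$ for the other two, with the convention $1/0=\infty$.

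**Theorem 1** *Under Assumption 1, let $\eta=(m+1)\mu\le1/(20\tau)$ and $\theta=5\tau\eta$. For each of the three steps, every $x_0$, and every $N\ge1$, the iterates of (2)–(3) satisfy*

$$\min_{0\le k\le N}\|\mathcal G(x_k)\|^2\le64\left(\frac{\Delta}{\eta N}+36\tau^2L^2\eta^2+\frac{8\chi\tau L^2\eta}{m+1}\right).\tag{7}$$

For $\varepsilon\le\min\{L,\sqrt{\tau\Delta}\}$, choose $\tau\eta=\min\{\frac{\varepsilon}{100L},\frac{(m+1)\varepsilon^2}{2000\chi L^2}\}$ and $N=\lceil128\Delta/(\eta\varepsilon^2)\rceil$. Then one of the iterates is $\varepsilon$-nearly stationary, and the number of component steps is

$$mN=\mathcal O\left(\frac{m\tau L\Delta}{\varepsilon^3}+\chi\frac{\tau L^2\Delta}{\varepsilon^4}\right).\tag{8}$$

We prepare the proof with two lemmas. The first is the only place where the three steps differ.

**Lemma 1** *Let $x=T_i^\mu(v)$, $g=(v-x)/\mu$, and $e=2\chi\mu L^2+\frac32\tau\mu^2L^2$. Then $\|g\|\le L$, and for all $u$,*

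$$f_i(x)\le f_i(u)+\langle g,x-u\rangle+\tau\|x-u\|^2+e.$$

*Proof.* In the three cases $g$ is a subgradient of $f_i$ at $v$, of $f_i$ at $x$, and of $f_i(\cdot;v)$ at $x$, respectively. Thus $\|g\|\le L$, and

$$\tfrac\tau2\|u-v\|^2\le\tau\|u-x\|^2+\tau\mu^2L^2.$$

For the proximal point step, apply (4) at $x$. For the subgradient step, apply (4) at $v$, and use $f_i(x)\le f_i(v)+\mu L^2$ and $\langle g,v-x\rangle\le\mu L^2$. For the prox-linear step, use

$$f_i(x)-\tfrac\tau2\mu^2L^2\le f_i(x;v)\le f_i(u;v)+\langle g,x-u\rangle\le f_i(u)+\tfrac\tau2\|u-v\|^2+\langle g,x-u\rangle.\qquad\square$$

Put $d_{k,i}=x_{k,i}-z_{k+1}$ and $q_k=x_{k+1}-z_{k+1}$, and define

$$V_k(u)=\|x_k-u\|^2+\|z_k-u\|^2,\qquad Z_k=\|z_{k+1}-z_k\|^2,$$

$$S_k=\operatorname{avg}_i\|s_{k,i}\|^2,\qquad E_k=\operatorname{avg}_i\|d_{k,i}\|^2.$$

**Lemma 2** *Suppose that $x_{k,i}=v_{k,i}-\mu g_{k,i}$ in (2)–(3), for arbitrary vectors $g_{k,i}$, and let $\eta=(m+1)\mu$. Then, for all $u$,*

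$$2\eta\operatorname{avg}_i\langle g_{k,i},x_{k,i}-u\rangle\le V_k(u)-V_{k+1}(u)+(1-\theta)^2S_k-S_{k+1}-E_k-Z_k.\tag{9}$$

*If $\|g_{k,i}\|\le L$ for all $i$, then also*

$$\tfrac43\|q_k\|^2\le Z_k+S_{k+1}+\eta^2L^2.\tag{10}$$

*Proof.* The updates give $\operatorname{avg}_i s_{k,i}=0$ for all $k$, and

$$\eta g_{k,i}=m(x_{k,i-1}-x_{k,i})+(z_k-z_{k+1})-s_{k+1,i}.\tag{11}$$

Take the inner product with $2(x_{k,i}-u)$ and average over $i$. The first term on the right contributes at most $\|x_k-u\|^2-\|x_{k+1}-u\|^2$, by telescoping. The second contributes $\|z_k-u\|^2-\|z_{k+1}-u\|^2-Z_k$. Since $s_{k+1,i}-d_{k,i}=(1-\theta)s_{k,i}$, the third contributes

$$-2\operatorname{avg}_i\langle s_{k+1,i},d_{k,i}\rangle=(1-\theta)^2S_k-S_{k+1}-E_k.$$

This proves (9). Next, (11) gives

$$q_k=\sum_{i=1}^m\tfrac{i-1}m(x_{k,i}-x_{k,i-1})=\operatorname{avg}_i\tfrac{i-1}m\,(z_k-z_{k+1}-s_{k+1,i}-\eta g_{k,i}).$$

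The weights $\frac{i-1}m$ have mean at most $\frac12$. In the term containing $s_{k+1,i}$ we may subtract $\frac12$ from each weight. Therefore $2\|q_k\|\le\sqrt{Z_k}+\sqrt{S_{k+1}}+\eta L$, which implies (10). $\square$

*Proof of Theorem 1.* Note that $\theta\le\frac14$. For the analysis, introduce the running averages

$$p_{0,i}=x_0,\qquad p_{k+1,i}=(1-\theta)p_{k,i}+\theta x_{k,i},\qquad w_k=\operatorname{avg}_ip_{k,i},\qquad P_k=\operatorname{avg}_if_i(p_{k,i}).$$

By induction, $p_{k,i}-w_k=\theta s_{k,i}$. Put

$$b_k=z_{k+1}-w_k,\qquad\rho_k=r(w_k)/24,\qquad u_k=w_k-\rho_k.$$

Lipschitz continuity and (6) give

$$P_k\ge f(w_k)-\theta L\sqrt{S_k}\ge f(u_k)+24\tau\|\rho_k\|^2-\theta L\sqrt{S_k}.\tag{12}$$

*Part I: One cycle with a fixed comparison point.* We have $x_{k,i}-p_{k,i}=b_k+d_{k,i}-\theta s_{k,i}$, and the last two terms have mean zero. Apply (5) to $p_{k+1,i}$, average, and multiply by $2\eta/\theta=2/(5\tau)$:

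$$\tfrac2{5\tau}(P_{k+1}-P_k)\le2\eta\big(\operatorname{avg}_if_i(x_{k,i})-P_k\big)+\tau\eta\big(\|b_k\|^2+2E_k+2\theta^2S_k\big).$$

On the right, bound $f_i(x_{k,i})$ by Lemma 1 and (9) with $u=u_k$, using

$$\operatorname{avg}_i\|x_{k,i}-u_k\|^2\le E_k+2\|b_k\|^2+2\|\rho_k\|^2.$$

Bound $P_k$ by (12), using $2\eta\theta L\sqrt{S_k}\le\frac\theta2S_k+2\theta\eta^2L^2$. The resulting coefficients are:

- $5\tau\eta=\theta$ for $\|b_k\|^2$;
- $-44\tau\eta\le-8\theta$ for $\|\rho_k\|^2$;
- $4\tau\eta-1\le0$ for $E_k$;
- $(1-\theta)^2+\frac\theta2+\frac25\theta^3\le1-\theta$ for $S_k$.

Consequently,

$$\begin{aligned}&\tfrac2{5\tau}(P_{k+1}-P_k)+V_{k+1}(u_k)-V_k(u_k)+S_{k+1}-(1-\theta)S_k\\&\qquad\le\theta\|b_k\|^2-8\theta\|\rho_k\|^2-Z_k+2\theta\eta^2L^2+2\eta e.\end{aligned}\tag{13}$$

*Part II: Moving the comparison point.* Since $w_{k+1}-w_k=\theta b_k$ and $r$ is $1$-Lipschitz, we can write $u_{k+1}-u_k=\theta b'$ with $\|b'-b_k\|\le\|b_k\|/24$. Thus

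$$\begin{aligned}V_{k+1}(u_{k+1})-V_{k+1}(u_k)&=2\theta^2\|b'\|^2-2\theta\langle b',2b_k+2\rho_k+q_k\rangle\\&\le\theta\big(\tfrac52\|b'\|^2-4\langle b',b_k\rangle+4\|\rho_k\|^2+\|q_k\|^2\big)\\&\le\theta\big(-\tfrac{11}{10}\|b_k\|^2+4\|\rho_k\|^2+\|q_k\|^2\big).\end{aligned}\tag{14}$$

The last line uses $\frac52(\frac{25}{24})^2-\frac{23}6<-\frac{11}{10}$. This negative term pays for the nonconvexity in (13).

*Part III: Summation.* Define

$$\Psi_k=\tfrac2{5\tau}(P_k-f^\star)+V_k(u_k)+(1-\theta)S_k,\qquad\Gamma_k=4\|\rho_k\|^2+\tfrac1{10}\|b_k\|^2+\tfrac13\|q_k\|^2.$$

Adding (13), (14), and $\theta$ times (10) gives

$$\Psi_{k+1}-\Psi_k\le-\theta\Gamma_k+3\theta\eta^2L^2+2\eta e.$$

Since $x_{k+1}-w_k=b_k+q_k$, the Cauchy–Schwarz inequality yields

$$\|r(x_{k+1})\|^2\le(24\|\rho_k\|+\|b_k\|+\|q_k\|)^2\le157\,\Gamma_k,$$

so $\|\mathcal G(x_{k+1})\|^2\le640\tau^2\Gamma_k$.

By (6), $\|r(x_0)\|^2\le\Delta/\tau$, whence $\Psi_0\le\Delta/(2\tau)$. By the first inequality in (12), $\Psi_N\ge-2\eta L\sqrt{S_N}+\frac34S_N\ge-2\eta^2L^2$. Summing over $k$, we obtain

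$$\frac1N\sum_{k=1}^N\|\mathcal G(x_k)\|^2\le64\left(\frac\Delta{\eta N}+\frac{4\tau\eta L^2}N+30\tau^2\eta^2L^2+4\tau e\right).$$

Moreover, $4\tau e\le8\chi\tau\mu L^2+\frac32\tau^2\eta^2L^2$. This proves (7) when $\tau\eta N\ge1$. Otherwise $\|\mathcal G(x_0)\|^2\le4\tau\Delta\le4\Delta/(\eta N)$, and (7) holds as well. $\square$

### 2.3. Local Linear Convergence

We now add sharpness and use the same initialization region as [11].

**Assumption 2** *The function $f$ is $\alpha$-sharp, with $\kappa:=L/\alpha\ge1$.*

Let $\beta=\min\{\frac12,\frac{m+1}{32\chi\kappa}\}$ and $K=\lceil12\kappa/\beta\rceil$. A *stage* with center $c$ and radius $R$ runs $K$ cycles of (2)–(3) from $x_0=c$, with $\theta=0$ and $\eta=(m+1)\mu=\beta R/L$. It uses the regularized step

$$x_{k,i}=T_i^{\mu/(1+2\tau\mu)}\left(\frac{v_{k,i}+2\tau\mu c}{1+2\tau\mu}\right)\tag{15}$$

and returns the mean of these $mK$ points.

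**Theorem 2** *Under Assumptions 1 and 2, let $R_j=(\frac34)^j\frac\alpha{2\tau}$ and suppose that $\operatorname{dist}(c_0,\mathcal X)\le R_0$. Let $c_{j+1}$ be the output of the stage with center $c_j$ and radius $R_j$. Then, for each of the three steps,*

$$\operatorname{dist}(c_j,\mathcal X)\le R_j\qquad\text{for all }j\ge0.$$

Distance $\varepsilon R_0$ is therefore reached in $\mathcal O((m\kappa+\chi\kappa^2)\log\frac1\varepsilon)$ steps. For comparison, the best contraction factor per cycle in [11, Theorem 2] is $\sqrt{1-1/(5\kappa^2)}$.

*Proof.* Consider one stage, and take $u\in\mathcal X$ with $\|c-u\|\le R\le\alpha/(2\tau)$. Let $g$ be the vector of Lemma 1 for the step (15). Then $x_{k,i}=v_{k,i}-\mu g_{k,i}$ with $g_{k,i}=g+2\tau(x_{k,i}-c)$.

For the convex function $F_i=f_i+\tau\|\cdot-c\|^2$, Lemma 1 becomes

$$F_i(x_{k,i})\le F_i(u)+\langle g_{k,i},x_{k,i}-u\rangle+e,$$

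where $e$ may be evaluated at the larger stepsize $\mu$. Summing (9) gives

$$\frac1K\sum_{k<K}\operatorname{avg}_iF_i(x_{k,i})\le f^\star+\tau R^2+\frac{2R^2-S_K}{2\eta K}+e.$$

If $w$ is the output, then $\frac1K\sum_{k<K}x_{k,i}=w+s_{K,i}/K$. By Jensen's inequality and $F_i\ge f_i$, the left side is at least $f(w)-L\sqrt{S_K}/K$. Maximizing over $S_K$ yields

$$\alpha\operatorname{dist}(w,\mathcal X)\le\tau R^2+\frac{R^2}{\eta K}+\frac{\eta L^2}{2K}+2\chi\mu L^2+\frac32\tau\mu^2L^2.$$

The five terms are at most $\frac12$, $\frac1{12}$, $\frac1{24}$, $\frac1{16}$, and $\frac3{64}$ times $\alpha R$. Their sum is below $\frac34\alpha R$, and induction completes the proof. $\square$

### 2.4. Convergence with Limited Memory

The correction (3) stores $m$ vectors. We next show that much less memory suffices to improve on the plain methods.

**Theorem 3** *Under Assumption 1, let $\varepsilon\le\min\{L,\sqrt{\tau\Delta}\}$. There are deterministic methods, taking one step per component in cyclic order, that generate an $\varepsilon$-nearly stationary point with the following resources.*

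*(a) Subgradient steps: for any fixed $a,\gamma>0$ with $a+\gamma<1$, the method stores $\mathcal O(\log(2mL/\varepsilon))$ vectors and uses*

$$\mathcal O\left(\frac{\tau\Delta}{\varepsilon^2}\left[\Big(\frac L\varepsilon\Big)^{2/(1+\gamma)}+\frac{L^2}{m^a\varepsilon^2}\right]\right)$$

*cycles. The constants depend only on $a$ and $\gamma$.*

*(b) Proximal point or prox-linear steps: the method stores $\mathcal O(1)$ vectors and uses $\mathcal O(\tau L\Delta/\varepsilon^3)$ cycles.*

As $a$ and $\gamma$ approach $\frac12$, the exponents in (a) approach those of $\varepsilon^{-10/3}+m^{-1/2}\varepsilon^{-4}$. We do not know whether this tradeoff is optimal for logarithmic memory.

Call a real matrix $D$ *$\psi$-sectorial* if $x^*Dx$ has positive real part and argument in $[-\psi,\psi]$ for every complex $x\ne0$. If the off-diagonal entries of $D$ are nonpositive, then $2|x_k||x_l|\le|x_k|^2+|x_l|^2$ gives

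$$\operatorname{Re}x^*Dx\ge\tfrac12\sum_k\big((D\mathbf 1)_k+(D^T\mathbf 1)_k\big)|x_k|^2.\tag{16}$$

**Lemma 3** *Fix $0<\gamma<\gamma'<1$. There is a constant $C$ such that, for every $K\ge1$, some lower triangular Toeplitz matrix $D\in\mathbb R^{K\times K}$ with unit diagonal and nonpositive off-diagonal entries has the following properties.*

1. *Its row and column sums are at least $K^{-\gamma}/C$, and $\mathbf 1^TD\mathbf 1\le CK^{1-\gamma}$.*
2. *It is $(\gamma'\pi/2)$-sectorial.*
3. *The entries $D_{k,k-j}$, $j\ge1$, form a sum of at most $C\log(2K)$ geometric sequences in $j$.*

*Proof.* Choose $\lambda>1$ with $\lambda^4\tan\frac{\gamma\pi}2\le\tan\frac{\gamma'\pi}2$. Put $t_l=\lambda^{-l}$ and $J=\lceil\log_\lambda K\rceil$, and define

$$H_t(\zeta)=\frac{1-\zeta}{1+t-(1-t)\zeta},\qquad d(\zeta)=\sum_{0\le l<J}t_l^\gamma H_{t_l}(\zeta)+\sum_{l\ge J}t_l^\gamma.$$

Let $D_{k,k-j}$ be the coefficient of $\zeta^j$ in $d(\zeta)/d(0)$. Note that $\frac12\le d(0)\le(1-\lambda^{-\gamma})^{-1}$.

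For $t\in(0,1]$, the coefficients of $H_t$ after the constant term are nonpositive and geometric, which gives property 3. The partial sums of the coefficients are $\frac1{1+t}(\frac{1-t}{1+t})^k\ge0$, and these add up to $1/(2t)$. Property 1 follows, because $\sum_{l\ge J}t_l^\gamma\asymp K^{-\gamma}$ and $\sum_{0\le l<J}t_l^{\gamma-1}=\mathcal O(K^{1-\gamma})$.

On the unit circle, write $\frac{1-\zeta}{1+\zeta}=\mathrm i\omega$, so that $H_t=\mathrm i\omega/(\mathrm i\omega+t)$. By symmetry and continuity it suffices to consider $\omega>0$. We have

$$\int_0^\infty t^\gamma H_t\,\frac{dt}t=\frac{\pi(\mathrm i\omega)^\gamma}{\sin\pi\gamma}.$$

The real and imaginary parts of $t^\gamma H_t$ are positive, and each varies by a factor of at most $\lambda^2$ on $[t_l/\lambda,t_l]$. Hence $\sum_{l\in\mathbb Z}t_l^\gamma H_{t_l}$ has argument at most $\gamma'\pi/2$.

The argument of $H_t$ increases with $t$, so deleting the terms with $l<0$ cannot increase the argument of the sum. Replacing $H_{t_l}$ by $1$ for $l\ge J$ raises the real part and lowers the imaginary part. Thus $|\arg d|\le\gamma'\pi/2$ on the circle. Parseval's identity and (16) give property 2. $\square$

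*Proof of Theorem 3.* We first prove (a). Fix $a'>a$ and $\gamma'>\gamma$ with $a'+\gamma'<1$. Lemma 3 provides $B\in\mathbb R^{m\times m}$ for $(a,a')$ and $D\in\mathbb R^{K\times K}$ for $(\gamma,\gamma')$, with a common constant $C$. Let $\delta$ be the least row sum of $D$, and let $W=\mathbf 1^TD\mathbf 1$. Then $\delta\asymp K^{-\gamma}$ and $W\asymp K\delta$. Set

$$\sigma=1-\tan\tfrac{a'\pi}2\tan\tfrac{\gamma'\pi}2\in(0,1),\qquad\nu=\frac\delta{\tau(K+4\delta)},\qquad\mu=\frac{2C\nu}{\sigma m^a}.$$

*Part I: One stage.* Translate the starting point of the stage to $0$, and let $c_0=0$. For $k=0,\dots,K-1$, compute

$$z_k=\frac K{K+4\delta}\Big(\delta c_k-\sum_{l<k}D_{kl}y_l\Big),\qquad x_{k,i}=T_i^\mu\Big(z_k-\sum_{j<i}B_{ij}(x_{k,j}-z_k)\Big)$$

for $i=1,\dots,m$. With $g_{k,i}$ as in Lemma 1 and $\bar g_k=\operatorname{avg}_ig_{k,i}$, set

$$y_k=z_k-\nu\bar g_k,\qquad\xi_k=\bar g_k+4\tau y_k,\qquad c_{k+1}=c_k-\frac{\xi_k}{\tau K}.$$

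The stage returns $w=W^{-1}\sum_k(D^T\mathbf 1)_ky_k$. By property 3, the sums can be maintained with $\mathcal O(\log(2mK))$ vectors.

Let $A=\mu B^{-1}-\frac\nu m\mathbf 1\mathbf 1^T$ and $o_{k,i}=\sum_jA_{ij}g_{k,j}$. The updates give

$$\sum_lD_{kl}y_l=\delta c_{k+1},\qquad x_{k,i}=y_k-o_{k,i}.\tag{17}$$

The matrix $B^{-1}$ is entrywise nonnegative, and its row sums are at most $Cm^a$ by property 1. Hence $\|o_{k,i}\|\le\varrho:=(C\mu m^a+\nu)L=\mathcal O(\nu L)$.

*Part II: The offsets have a favorable sign.* We claim that

$$\sum_{k,l}D_{kl}\sum_i\langle g_{k,i},o_{l,i}\rangle\ge0.\tag{18}$$

For complex $x$ and $p=Bx$, the number $p^*B^{-1}p$ is the conjugate of $x^*Bx$. So $B^{-1}$ is $(a'\pi/2)$-sectorial. Moreover, (16) and the Cauchy–Schwarz inequality give

$$\mu\operatorname{Re}p^*B^{-1}p\ge\frac{\mu|\mathbf 1^Tp|^2}{2\,\mathbf 1^TB\mathbf 1}\ge\frac\nu{\sigma m}|\mathbf 1^Tp|^2.$$

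Passing from $\mu B^{-1}$ to $A$ thus keeps at least the fraction $1-\sigma$ of the real part and leaves the imaginary part unchanged. Hence $A$ is $\psi$-sectorial with $\tan\psi\tan\frac{\gamma'\pi}2=1$.

It follows that $D$ and $A$ are congruent to $I+\mathrm i\Theta$ and $I+\mathrm i\Theta'$, where $\Theta,\Theta'$ are Hermitian and $\|\Theta\|\|\Theta'\|\le1$. The Hermitian part of $D\otimes A$ is congruent to $I-\Theta\otimes\Theta'\succeq0$, which proves (18).

*Part III: Decrease in one stage.* Let $F=f+2\tau\|\cdot\|^2$, $F_k=\operatorname{avg}_if_i(x_{k,i})+2\tau\|y_k\|^2$, and $e'=e+8\tau\varrho^2$. Lemma 1, with comparison points $x_{l,i}$ and $u$, gives

$$F_k\le F_l+\langle\xi_k,y_k-y_l\rangle-\operatorname{avg}_i\langle g_{k,i},o_{k,i}-o_{l,i}\rangle+e',$$

$$F_k\le F(u)+\langle\xi_k,y_k-u\rangle-\operatorname{avg}_i\langle g_{k,i},o_{k,i}\rangle+e'.$$

Give the first inequality weight $-D_{kl}$ for each $l<k$. Use the second at $u=-r(0)/5$ with weight $\delta$, and at $0$ with weight $(D\mathbf 1)_k-\delta$. These weights are nonnegative and sum to one. Summing over $k$ and using (17) and (18),

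$$\sum_k(D^T\mathbf 1)_k\big(F_k-f(0)\big)\le K\delta\big(F(u)-f(0)\big)+\delta\sum_k\langle\xi_k,c_{k+1}-u\rangle+Ke'.$$

By telescoping, $\sum_k\langle\xi_k,c_{k+1}-u\rangle\le\frac{\tau K}2\|u\|^2$. By (6),

$$F(u)-f(0)+\tfrac\tau2\|u\|^2\le-\frac{\|\mathcal G(0)\|^2}{40\tau}.$$

Also $F_k\ge F(y_k)-L\varrho$, the function $F$ is convex, and $F\ge f$. Therefore

$$f(w)-f(0)\le-\frac{K\delta}W\cdot\frac{\|\mathcal G(0)\|^2}{40\tau}+L\varrho+\frac{Ke'}W.\tag{19}$$

Since $\nu\asymp1/(\tau K^{1+\gamma})$, the last two terms are $\mathcal O\big(\frac{L^2}\tau(K^{-1-\gamma}+K^{-1}m^{-a})\big)$.

Take $K$ to be a sufficiently large multiple of the bracket in (a), rounded up. Every stage whose starting point is not $\varepsilon$-nearly stationary then lowers $f$ by $\Omega(\varepsilon^2/\tau)$. Starting each stage at the previous output proves (a).

For (b), take $B=I$ and $\mu=\nu$. Let $D$ have unit diagonal, subdiagonal $-(1-1/K)$, and no other nonzero entries. Then $\delta=1/K$ and $1\le W\le2$. The matrix $A$ is now symmetric positive semidefinite, so (18) follows from (16). Inequality (19) holds with $\varrho=2\nu L$ and $e'=\mathcal O(\tau\nu^2L^2)$. Its last two terms are $\mathcal O(L^2/(\tau K^2))$, so $K\asymp L/\varepsilon$ suffices. $\square$

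## 3. Lower Bounds

### 3.1. All Deterministic Algorithms

A call $(i,v)$ to the *subgradient oracle* ($\chi=1$) returns $f_i(v)$ and an element of $\partial f_i(v)$ chosen by the oracle. The *full oracle* ($\chi=0$) also returns the proximal point and prox-linear steps, for any admissible stepsizes requested.

An algorithm knows all problem constants and may use unlimited memory. It makes $Q$ adaptive calls in any order and then names up to $Q+1$ points. This covers best-iterate guarantees such as (7). The dimension of the hard instance may depend on $Q$.

**Theorem 4** *There is an absolute constant $c>0$ such that the following hold for every $m\ge2$ and every deterministic algorithm.*

*(a) Let $\varepsilon\le\frac1{100}\min\{L,\sqrt{\tau\Delta}\}$ and $\Delta_0=\min\{\Delta,L^2/\tau\}$. Suppose that*

$$Q\le c\left(\frac{m\tau L\Delta_0}{\varepsilon^3}+\chi\frac{\tau L^2\Delta_0}{\varepsilon^4}\right).$$

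*Then there is an instance satisfying Assumption 1 and $f(0)-f^\star\le\Delta$ on which no named point is $\varepsilon$-nearly stationary.*

*(b) Let $\kappa\ge48$ and $\varepsilon\le\frac14$, and suppose that $Q\le c(m\kappa+\chi\kappa^2)\log\frac1\varepsilon$. Then there is a convex instance satisfying Assumptions 1 and 2, with $\operatorname{dist}(0,\mathcal X)=R_0=\frac\alpha{2\tau}$, on which every named point is farther than $\varepsilon R_0$ from $\mathcal X$.*

Thus (8) is optimal in $m$ and $\varepsilon$, and in all parameters when $\Delta\le L^2/\tau$. The complexity of Theorem 2 is optimal including its logarithm.

**The Hard Instances** Fix $0<\alpha\le L/48$, $b>0$, and positive integers $d,\ell$. Put $q=1-\frac1{3\ell}$. For $t\in\mathbb R^d$, use the convention $t_0=b$ and define

$$\mathcal C=\{t:t_j\ge qt_{j-1}\text{ for }1\le j\le d\},\qquad\pi_j(t)=\max_{0\le l\le j}q^{j-l}t_l-t_j.$$

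Each $\pi_j$ is convex and nonnegative, and $t+\pi(t)\in\mathcal C$. Moreover, $\pi(t)=0$ exactly on $\mathcal C$. We use two penalties for $\mathcal C$. In each, $M$ will be the number of calls needed to uncover one coordinate.

*Type A (full oracle).* Let $\ell=\lfloor L/(48\alpha)\rfloor$ and $M=\lfloor m/2\rfloor$. Put $\omega_1=\sqrt{1-q}\,(qb-t_1)_+$ and $\omega_j=(qt_{j-1}-t_j)_+$ for $j\ge2$. Given sets $I_j\subseteq\{1,\dots,m\}$ with $|I_j|\ge m/2$, let

$$H_i(t)=\frac L4\Big(\sum_{j:\,i\in I_j}\omega_j^2\Big)^{1/2}.$$

*Type B (subgradient oracle).* Let $\ell=\lfloor(L/(12\alpha))^2\rfloor$ and $M=1$. For every $i$, let

$$H_i(t)=\frac L6\max_{1\le j\le d}\Lambda_j(t),\qquad\Lambda_j=\Big(\pi_j^2+(1-q^2)\sum_{l<j}\pi_l^2\Big)^{1/2}.$$

**Lemma 4** *For both types, each $H_i$ is convex, is $L/2$-Lipschitz, and vanishes on $\mathcal C$. The average $H=\operatorname{avg}_iH_i$ satisfies $H\ge\alpha\|\pi\|$ and $H(0)\le24\alpha b\sqrt\ell$.*

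*Proof.* A Euclidean norm of nonnegative convex functions is convex, and vanishing on $\mathcal C$ is clear.

For type A, the map $\omega$ is $2$-Lipschitz. Each coordinate of $\omega$ occurs in at least half of the components, and each partial norm is at most $\|\omega\|$. Hence $H\ge L\|\omega\|/8$. Unrolling $\pi_j\le q\pi_{j-1}+(qt_{j-1}-t_j)_+$ gives

$$\|\pi\|\le\frac{\omega_1}{\sqrt{(1-q)(1-q^2)}}+\frac{\|\omega\|}{1-q}\le6\ell\|\omega\|.$$

Thus $H\ge\alpha\|\pi\|$. Finally, $H(0)\le Lb/(4\sqrt\ell)$ and $L\le96\alpha\ell$.

For type B, a perturbation $y$ of $t$ changes the maximum in $\pi_j$ by at most $(\sum_{1\le l\le j}q^{2(j-l)}y_l^2)^{1/2}$. Hence $\pi_j$ and $\sqrt{1-q^2}\,\pi$ are both $2$-Lipschitz, and $\Lambda_j$ is $3$-Lipschitz. Next, $H\ge\frac L6\sqrt{1-q^2}\,\|\pi\|\ge\alpha\|\pi\|$.

If $t_l=0$ for all $l\ge j$, then $\pi_{l+1}=q\pi_l$ for $j\le l<d$, and therefore

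$$\Lambda_j(t)=\Lambda_{j+1}(t)=\dots=\Lambda_d(t).\tag{20}$$

In particular, $H(0)=Lqb/6\le3\alpha b\sqrt\ell$. $\square$

For part (a), define $\phi$ by $\phi(0)=0$ and $\phi'(s)=-\tau(\min\{s,b-s\})_+$. For part (b), let $\phi=0$. Put $\Phi(t)=\sum_{j=1}^d\phi(t_j)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_d$, the instance is

$$f_i(x)=\Phi(U^Tx)+H_i(U^Tx).\tag{21}$$

It is composite, with $c_i(x)=(\Phi(U^Tx),U^Tx)$ and $h_i(s,t)=s+H_i(t)$. Since $\nabla\Phi$ is $\tau$-Lipschitz, Assumption 1 holds whenever $\|\nabla\Phi\|\le L/2$.

**Lemma 5** *Let $J\le d$. For every deterministic algorithm with $Q\le JM$, there is an instance (21) of the corresponding type on which every named point is orthogonal to $u_{J+1},\dots,u_d$.*

*Proof.* Work in dimension $d+2JM+1$, and divide the calls into $J$ rounds of at most $M$ calls. In round $j$ we fix $u_j$, orthogonal to the earlier columns and to every point queried up to the end of that round. After round $J$, we choose the remaining columns orthogonal to all queried and named points, and take the remaining $I_j$ to be $\{1,\dots,m\}$. It remains to give answers that are valid for the final instance.

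*Type A.* During round $j$, answer according to the function $\tilde f_i$ obtained by keeping only the terms $\phi(t_l)$ and $\omega_l$ with $l<j$. This function is already determined. At the end of the round, choose $u_j$, and let $I_j$ consist of the components not queried in that round.

Let $\Pi$ be the projection onto $\operatorname{span}(u_j,\dots,u_d)$. A call $(i,v)$ in round $j$ has $\Pi v=0$ and $i\notin I_j$. Since $\phi(s)\ge-\tau s^2/2$,

$$f_i(x)\ge\tilde f_i(x)-\tfrac\tau2\|\Pi x\|^2,\qquad\text{with equality if }\Pi x=0.\tag{22}$$

Hence the values at $v$ agree, and $\partial\tilde f_i(v)\subseteq\partial f_i(v)$.

Now let $x'=x-\Pi x$, so that $\tilde f_i(x)=\tilde f_i(x')$. For $\mu<1/\tau$, (22) gives

$$f_i(x)+\tfrac1{2\mu}\|x-v\|^2\ge\tilde f_i(x')+\tfrac1{2\mu}\|x'-v\|^2.$$

The proximal point of $\tilde f_i$ lies in $\ker\Pi$, where equality holds. It is therefore also the proximal point of $f_i$.

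Since $\phi(0)=\phi'(0)=0$, the prox-linear models at $v$ satisfy (22) without the quadratic term. The same argument shows that the prox-linear steps agree.

*Type B.* On receiving the $j$-th query $v$, choose $u_j$. Answer according to the function $\tilde f_i$ that keeps $\phi(t_l)$ and $\Lambda_l$ for $l\le j$. By (20), $f_i(v)=\tilde f_i(v)$. Also $f_i(x)\ge\tilde f_i(x)-\frac\tau2\|x-v\|^2$ for all $x$, so the returned subgradient is valid. $\square$

**Lemma 6** *In the setting of part (a), let $\alpha=2\varepsilon$ and $b=40\varepsilon/(\tau\sqrt\ell)$. If some coordinate of $t$ is below $b/2$, then every $g\in\partial(\Phi+H)(t)$ has $\|g\|\ge2\varepsilon$.*

*Proof.* Whenever $t+p\in\mathcal C$, convexity of $H$ gives

$$\langle g,p\rangle\le\langle\nabla\Phi(t),p\rangle-H(t).$$

All entries of $\nabla\Phi$ are nonpositive. If $t\notin\mathcal C$, take $p=\pi(t)\ge0$. Then $\langle g,p\rangle\le-\alpha\|p\|$ with $p\ne0$, as required.

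Suppose now that $t\in\mathcal C$, and let $j$ be the first index with $t_j<b/2$. Since $q^\ell\ge\frac23$, we have $t_{j-l}<3b/4$ for $1\le l\le\min\{\ell,j\}$. As $t_0=b$, this forces $j>\ell$.

Define $t'\in\mathcal C$ by $t'_l=b$ for $l<j$ and $t'_l=bq^{l-j+1}$ for $l\ge j$. Take $p=(t'-t)_+$. The set $\mathcal C$ is closed under coordinatewise maxima, so $t+p\in\mathcal C$. The coordinates of $t$ are positive, and thus

$$Y:=\sum_{l<j}p_l^2\ge\frac{\ell b^2}{16},\qquad\sum_{l\ge j}p_l^2\le\frac{b^2q^2}{1-q^2}\le\frac32\ell b^2\le24Y.$$

For $l<j$ we have $\phi'(t_l)=-\tau p_l$. Hence $\langle g,p\rangle\le-\tau Y$, while $\|p\|\le5\sqrt Y$. It follows that $\|g\|\ge\tau b\sqrt\ell/20=2\varepsilon$. $\square$

*Proof of Theorem 4.* (a) Choose $\alpha$ and $b$ as in Lemma 6. Set $T=\lfloor\tau\Delta_0/(1600\varepsilon^2)\rfloor\ge6$, $d=T\ell$, and $J=d-\ell$. Then

$$\|\nabla\Phi\|\le\tfrac12\tau b\sqrt d=20\varepsilon\sqrt T\le L/2.$$

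The point $t=b\mathbf 1$ minimizes both $\Phi$ and $H$, so

$$f(0)-f^\star=H(0)+\tfrac14d\tau b^2\le(1920+400T)\varepsilon^2/\tau\le\Delta.$$

Suppose that $Q\le JM$, and let $x$ be a named point on the instance of Lemma 5. If $\|\mathcal G(x)\|\le\varepsilon$, then Lemma 6 shows that every coordinate of $U^T\bar x$ is at least $b/2$. The last $\ell$ coordinates of $U^Tx$ vanish, so $\|x-\bar x\|\ge b\sqrt\ell/2=20\varepsilon/\tau$. This contradicts $\|x-\bar x\|\le\varepsilon/(2\tau)$.

Finally, $JM$ has order $m\tau L\Delta_0/\varepsilon^3$ for type A and $\tau L^2\Delta_0/\varepsilon^4$ for type B. When $\chi=1$, both types apply and we use the larger bound.

(b) Here $\mathcal X=\{x:U^Tx\in\mathcal C\}$, and $f$ is $\alpha$-sharp by Lemma 4. Set $J=\lfloor\ell\ln\frac1\varepsilon\rfloor\ge1$ and $d=2J$. The vector $(bq^j)_j$ is the coordinatewise least element of $\mathcal C$, so $\operatorname{dist}(0,\mathcal X)^2=b^2\sum_{j=1}^{2J}q^{2j}$. Choose $b$ to make this equal to $R_0^2$.

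If $Q\le JM$, then Lemma 5 and $q\ge\exp(-\frac1{2\ell})$ show that every named point $x$ satisfies

$$\operatorname{dist}(x,\mathcal X)^2\ge b^2\sum_{j=J+1}^{2J}q^{2j}\ge\tfrac12q^{2J}R_0^2\ge\tfrac\varepsilon2R_0^2>\varepsilon^2R_0^2.$$

Here $JM$ has order $m\kappa\log\frac1\varepsilon$ for type A and $\kappa^2\log\frac1\varepsilon$ for type B. $\square$

### 3.2. The Plain Methods

Finally, we show that (8) cannot be obtained by a sharper analysis of the plain methods with a constant stepsize.

**Proposition 1** *Let $m\ge6$ and $\varepsilon\le\frac1{100}\min\{L,\sqrt{\tau\Delta}\}$. For every constant stepsize $\mu$, there is a convex instance in $\mathbb R^2$ satisfying Assumption 1 and $f(0)-f^\star\le\Delta$ on which each plain method, started at $0$, needs $\Omega(\tau L^2\Delta/\varepsilon^4)$ cycles before $x_k$ is $\varepsilon$-nearly stationary.*

*Proof.* Write points as $(s,y)$ and let $p=\lfloor m/6\rfloor\ge m/11$. Take each $c_i$ to be the identity, so that the prox-linear and proximal point steps coincide.

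Suppose first that $p\mu\le640\varepsilon^2/(\tau L^2)$, and take $f_i=(\Delta+2\varepsilon s)_+$. Each step moves $s$ by at most $2\varepsilon\mu$. Hence $\|\mathcal G(x_k)\|=2\varepsilon$ for all $k\le\Delta/(8\varepsilon^2m\mu)$, which gives the claim.

Otherwise, let $G=\sqrt{40\varepsilon^2/(\tau p\mu)}\le L/4$ and $Y=p\mu G$. Form six consecutive blocks of $p$ components, and set any remaining components to zero. Let $f_i=-Gy$ in the first three blocks and $f_i=Gy$ in the last three. To the components of the first and third blocks, respectively, add the hinges

$$\big(G(y-\tfrac43Y)+12\varepsilon s\big)_+\qquad\text{and}\qquad\big(G(\tfrac53Y-y)+12\varepsilon s\big)_+.$$

The components are $L$-Lipschitz, $f^\star=0$, and $f(0)\le12\varepsilon^2/\tau\le\Delta$.

Starting at $0$, each method keeps $s=0$. It has $y\in[0,Y]$ in the first block and $y\in[2Y,3Y]$ in the third, so the hinges are inactive when visited. Thus $x_k=0$ for all $k$.

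The arguments of the two hinges sum to $\frac{40\varepsilon^2}{3\tau}+24\varepsilon s$, which is positive within distance $\varepsilon/(2\tau)$ of $0$. Every subgradient of $f$ there has first coordinate at least $12\varepsilon p/m>\varepsilon$. Therefore $\|\mathcal G(0)\|>\varepsilon$. $\square$

## References

[1] D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. *Mathematical Programming*, 129(2), 2011.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1), 2011.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[4] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

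[5] D. Davis, D. Drusvyatskiy, and V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.

[6] Q. Deng and W. Gao. A smooth approximation framework for weakly convex optimization. arXiv:2512.09720, 2025.

[7] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178, 2019.

[8] D. Hajinezhad and M. Hong. Perturbed proximal primal–dual algorithm for nonconvex nonsmooth optimization. *Mathematical Programming*, 176, 2019.

[9] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

[10] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[11] X. Li, Z. Zhu, A. M.-C. So, and J. D. Lee. Incremental methods for weakly convex optimization. *OPT2020: 12th Annual Workshop on Optimization for Machine Learning*, 2020. Full version: arXiv:1907.11687.

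[12] Z. Liu and Z. Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. arXiv:2505.23056, 2025.

[13] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1), 2001.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Transactions on Circuits and Systems I*, 47(1), 2000.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 2016.

[17] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1), 1968.
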